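\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\reach}{\rightsquigarrow}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\med}{med}

\begin{document}

\title[A full large deviation principle for linear regions]
{A full large deviation principle for linear-region growth in random piecewise-linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the number $N_n$ of affine pieces of a composition of $n$ i.i.d.\ piecewise affine interval maps. For random tent maps, \"Ozkan and Hirsch bounded both tails of $n^{-1}\log N_n$ from above in terms of a pressure $\Lambda$, and left the full large deviation principle open. We prove this principle, with rate function the Legendre transform of $\Lambda$, for every law and every noise level in their model. More generally, a full large deviation principle holds for arbitrary i.i.d.\ scalar layers with boundedly many pieces and no flat piece. Its rate function has a variational description by chains of horseshoes and need not be convex. The pressure bound for the lower tail is sharp in every dimension. In contrast, the upper tail may have no exponential rate if flat pieces are allowed, or if the dimension is two.
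\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A piecewise-linear network divides its input space into regions on which it is affine, and the number of these regions is a common measure of expressivity. With suitably chosen weights, this number is exponential in the depth \cite{Montufar,Telgarsky}. Under standard random initialization, its mean along a line is only linear in the number of neurons \cite{HaninRolnick}; see \cite{OH2} for precise asymptotics at fixed depth. \"Ozkan and Hirsch \cite{OH} proposed an intermediate model, in which each tent map of Telgarsky's sawtooth construction is perturbed independently. They studied the large deviations of $X_n=n^{-1}\log N_n$, where $N_n$ counts the affine pieces at depth $n$.

The main theorem of \cite{OH} constructs a pressure $\Lambda$ from the submultiplicativity of $N_n$ and deduces exponential upper bounds for both tails of $X_n$. The lower bounds in that paper concern the upper tail, require layers of height close to one, and are not shown to match. As the missing step towards a full large deviation principle (LDP), it singles out a comparison, valid on the scale of rare events, between the true count and a certified lower count.

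The aim of this paper is to prove the full LDP. We show that the upper bounds of \cite{OH} are sharp for every law in their model, with no smallness, density or mixing assumption. We also prove an LDP for arbitrary i.i.d.\ scalar layers with boundedly many pieces, none of them flat. Three examples mark the limits of these results. For general scalar layers the pressure need not determine the rate function, and with flat pieces or in dimension two there may be no LDP at all.

Known LDPs for nonadditive growth observables usually rest on control from both sides, such as near-additivity \cite{SY} or, for matrix products, algebraic irreducibility assumptions \cite{Sert}. Subadditivity by itself controls one tail. This goes back to Hammersley \cite{Hammersley}, see also \cite{GY}, and our treatment of the lower tail is a version of that classical blocking argument. The new work concerns the upper tail.

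We replace the certified count of \cite{OH} by a count of horseshoes. Misiurewicz and Szlenk \cite{MS} proved that horseshoes capture the growth rate of the lap number of a single piecewise monotone map. Related entropy results exist for nonautonomous systems \cite{KMS} and for skew products \cite{HMS}. From \cite{MS} we borrow the observation that an interval covers all but two of the cells of a partition that it meets. In the random setting one horseshoe is not enough, since a rare event may use several in succession, with no way back. We therefore cut itineraries at last visits and reconnect the parts. This resembles the slicing and stitching of Daures \cite{Daures} for reducible Markov chains, where nonconvex rates are also familiar \cite{Dinwoodie}. The use of bridge words between productive blocks is taken from \cite{OH}.

The proof has three main steps. First, chains of horseshoes account for $N_n$ up to a factor $e^{\eta n}$, outside an event of arbitrarily small exponential order. Second, a sliding window turns tail estimates into lower bounds for short intervals. Third, for expanding maps with one turning point, of any two horseshoes one can be reached from the other. This makes the rate function convex.

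Section~\ref{sec:results} sets up the model and states the results. Section~\ref{sec:lower} treats the lower tail, and Section~\ref{sec:skeleton} compares $N_n$ with the horseshoe count. The general LDP is proved in Section~\ref{sec:ldp} and the identification of its rate for tent maps in Section~\ref{sec:convex}. Section~\ref{sec:examples} contains the counterexamples.

\section{Model and main results}\label{sec:results}

We define the model in Section~\ref{subsec:model}, state the LDPs in Section~\ref{subsec:ldp}, and discuss in Section~\ref{subsec:limits} what survives without their hypotheses.

\subsection{Model}\label{subsec:model}

A \emph{layer} is a continuous map $f:[0,1]\to[0,1]$ with finitely many affine pieces. It is \emph{nonflat} if no piece has slope zero. The letter $J$ always denotes a compact subinterval of $[0,1]$ of positive length. We write $A(f;J)$ for the number of maximal affine pieces of $f$ on $J$, and $A(f):=A(f;[0,1])$.

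Fix $B\ge2$, and let $\mu$ be a Borel probability measure, for the uniform metric, on the nonflat layers with $A(f)\le B$. Let $f_1,f_2,\dots$ be i.i.d.\ with law $\mu$, and set
\[
F_{s,t}:=f_t\circ\dots\circ f_{s+1},\qquad F_n:=F_{0,n},\qquad
N_n:=A(F_n),\qquad X_n:=n^{-1}\log N_n,
\]
where $F_{s,s}$ is the identity. For instance, $f_1$ may be any random scalar ReLU network of fixed architecture that maps $[0,1]$ into itself without flat pieces.

A layer is an \emph{expanding fold} if it has exactly one turning point $c(f)\in(0,1)$ and all its slopes have modulus greater than one. The \emph{tent model} of \cite{OH} has the layers
\[
T_{a,b}(x)=\min\{ax,b(1-x)\},
\]
where $(a,b)$ has an arbitrary law on $\{|a-2|\le\varepsilon,\ |b-2|\le\varepsilon,\ ab\le a+b\}$ and $0<\varepsilon<1$. All these layers are expanding folds.

We recall the upper bounds from \cite[Theorem~2.1 and Proposition~3.3]{OH}. Since $A(g\circ f)\le A(g)A(f)$, Fekete's lemma shows that
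\[
\Lambda(q):=\lim_{n\to\infty}n^{-1}\log\E[N_n^q]
\]
exists and is finite for all $q\in\R$. Let $I_+(x)$, $I_-(x)$ and $\Lambda^*(x)$ be the supremum of $qx-\Lambda(q)$ over $q\ge0$, $q\le0$ and $q\in\R$, respectively. Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\begin{aligned}
\limsup_{n\to\infty}n^{-1}\log\Pp(X_n\ge x)&\le-I_+(x),\\
\limsup_{n\to\infty}n^{-1}\log\Pp(X_n\le x)&\le-I_-(x).
\end{aligned}
\end{equation}
By the subadditive ergodic theorem \cite{Kingman}, $X_n$ converges almost surely to a constant $\lambda$.

As usual, $(X_n)$ satisfies the LDP with rate function $I$ if $I:\R\to[0,\infty]$ is lower semicontinuous and, for every Borel set $E$,
\[
-\inf_{\inte E}I\le\liminf_{n\to\infty}n^{-1}\log\Pp(X_n\in E)
\le\limsup_{n\to\infty}n^{-1}\log\Pp(X_n\in E)\le-\inf_{\overline E}I.
\]

\subsection{Large deviation principles}\label{subsec:ldp}

\subsubsection{Sharpness of the pressure bounds}

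Our main result turns \eqref{eq:chernoff} into a full LDP. Let $x_-\le x_+$ be the endpoints of the interval $\{\Lambda^*<\infty\}$.

\begin{theorem}[Full LDP for the tent model]\label{thm:main}
Suppose that $f_1$ is almost surely an expanding fold, as it is in the tent model for every $\varepsilon\in(0,1)$ and every law. Then $(X_n)$ satisfies the LDP with rate function $\Lambda^*$. In particular,
\begin{align*}
\lim_{n\to\infty}n^{-1}\log\Pp(X_n\ge x)&=-I_+(x)\qquad\text{for all }x\ne x_+,\\
\lim_{n\to\infty}n^{-1}\log\Pp(X_n\le x)&=-I_-(x)\qquad\text{for all }x\ne x_-.
\end{align*}
\end{theorem}

The proof neither uses nor establishes differentiability of $\Lambda$.

\subsubsection{Chains of horseshoes}

For general layers, the rate function is described by the following objects. The \emph{horseshoe number} $H(f;J)$ is the largest number of compact subintervals of $J$ with disjoint interiors, each mapped by $f$ affinely onto $J$. We write
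\[
J\reach J'\qquad\text{if}\qquad\Pp\bigl(F_n(J)\supseteq J'\bigr)>0\ \text{ for some }n\ge0.
\]
This relation is reflexive and, by independence, transitive.

A \emph{loop} is a triple $(J,\ell,h)$, with integers $\ell,h\ge1$, such that
\[
p:=\Pp\bigl(H(F_\ell;J)\ge2^h\bigr)>0.
\]
It has length $\ell$, reward $h\log2$ and cost $-\log p$. A \emph{chain} $\sigma$ is a finite, possibly empty, sequence of loops whose intervals satisfy $J_1\reach\dots\reach J_r$. Let $\ell(\sigma)$, $\rho(\sigma)$ and $\kappa(\sigma)$ be its total length, reward and cost. For an integer $t\ge1$, call the pair $(\sigma,t)$ \emph{admissible for $x$} if $\ell(\sigma)\le t$ and $\rho(\sigma)>tx$. Define
\[
\Psi(x):=\inf\bigl\{\kappa(\sigma)/t:\ (\sigma,t)\text{ is admissible for }x\bigr\},
\]
with $\inf\emptyset=\infty$. The function $\Psi$ is nondecreasing, and $\Psi(x-)$ denotes its left limit.

\begin{theorem}[Full LDP for general scalar layers]\label{thm:general}
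For every law $\mu$ as in Section~\ref{subsec:model}, the sequence $(X_n)$ satisfies the LDP with rate function
\[
I(x)=\max\{I_-(x),\Psi(x-)\}.
\]
Moreover, for every $q>0$,
\begin{equation}\label{eq:sup}
\Lambda(q)=\sup_{\ell\ge1}\,\sup_J\ \ell^{-1}\log^+\E\bigl[H(F_\ell;J)^q\bigr].
\end{equation}
\end{theorem}

For $q>0$, the pressure is expressed in \cite{OH} as an infimum over finite depths. With \eqref{eq:sup}, it is approximated by finite-depth quantities from both sides. In one natural case it can be computed exactly, which gives a large deviation counterpart of the constant-slope entropy formula of \cite{MS}.

\begin{corollary}[Layers of constant slope]\label{cor:slope}
Suppose that all slopes of $f_i$ have the same random modulus $S_i\ge1$. Then $\Lambda(q)=\log\E[S_1^q]$ for all $q\in\R$, and $I=\Lambda^*$.
\end{corollary}

\begin{example}[Symmetric tents]
For the layers $T_{a,a}$ with random $a\in(1,2]$, the rate function is the Cram\'er transform of $\log a$. If $a<2$ is deterministic, then $F_n$ has total variation $a^n$ and range shorter than one, so $N_n>a^n$. Thus $\Pp(X_n\le\log a)=0$ although $I_-(\log a)=0$. The point $x_-$ must therefore be excluded in Theorem~\ref{thm:main}.
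\end{example}

\subsection{Flat pieces and higher dimensions}\label{subsec:limits}

In \cite[Theorems~2.2 and~2.3]{OH}, the bounds \eqref{eq:chernoff} are extended to compositions of i.i.d.\ piecewise affine self-maps of a convex polytope $K\subseteq\R^d$, with boundedly many pieces per map. Two observables are considered there. The \emph{cover count} $R_n$ is the least number of compact convex polytopes covering $K$ on each of which the $n$-fold composition is affine. The \emph{worst-line count} $L_n\le R_n$ is the largest number of its affine pieces along a segment. Both are submultiplicative, so the next result applies to them as well as to $N_n$.

\begin{theorem}[Sharp lower tails in every dimension]\label{thm:lower}
Let $(\omega_n)$ be i.i.d., and let $C_{s,t}=c_{t-s}(\omega_{s+1},\dots,\omega_t)$ for measurable functions $c_n$. Assume that $1\le C_{s,t}\le B^{t-s}$ and $C_{s,u}\le C_{s,t}C_{t,u}$ for $s<t<u$. Define $X_n$, $\Lambda$ and $I_-$ with $C_{0,n}$ in place of $N_n$. Then
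\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}n^{-1}\log\Pp(X_n\le y)\ge-I_-(x)\qquad\text{whenever }x<y.
\end{equation}
Consequently, $n^{-1}\log\Pp(X_n\le x)\to-I_-(x)$ for all $x$, with at most one exception.
\end{theorem}

For the upper tail, the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:general} cannot be dropped.

\begin{theorem}[Three obstructions]\label{thm:examples}
\leavevmode
\begin{enumerate}
\item[(a)] There is a law on two nonflat layers for which $I$ is not convex and the first inequality in \eqref{eq:chernoff} is strict on an interval of values of $x$.
\item[(b)] There is a law on layers with at most three pieces, some of them flat, for which $(X_n)$ satisfies no LDP.
\item[(c)] There is a law on continuous piecewise affine self-maps of a rectangle, with boundedly many pieces and all linear parts invertible, for which neither $n^{-1}\log R_n$ nor $n^{-1}\log L_n$ satisfies an LDP.
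\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{thm:lower} -- The lower tail}\label{sec:lower}

We apply Cram\'er's theorem to blocks of length $m$ and then let $m$ grow. We use it in the following form \cite[Corollary~2.2.19]{DZ}: for bounded i.i.d.\ variables $\xi_i$ and every $u\in\R$,
\[
\lim_{k\to\infty}k^{-1}\log\Pp(\xi_1+\dots+\xi_k\le ku)=-\sup_{q\le0}\bigl\{qu-\log\E e^{q\xi_1}\bigr\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $I_-(x)<\infty$. Fix $z\in(x,y)$, and put $\Lambda_m(q):=m^{-1}\log\E[C_{0,m}^q]$ and $\xi_i:=\log C_{(i-1)m,im}$. With $k=\lfloor n/m\rfloor$, we have $nX_n\le\xi_1+\dots+\xi_k+m\log B$. Cram\'er's theorem with $u=mz$ therefore gives
\begin{equation}\label{eq:block}
\liminf_{n\to\infty}n^{-1}\log\Pp(X_n\le y)\ge-\sup_{q\le0}\{qz-\Lambda_m(q)\}.
\end{equation}

For $q\le0$ we have $qz-\Lambda(q)\le I_-(x)+q(z-x)$, so $q_0z-\Lambda(q_0)<0$ for some $q_0<0$. For large $m$, the concave function $q\mapsto qz-\Lambda_m(q)$ vanishes at $0$ and is negative at $q_0$. The supremum in \eqref{eq:block} may then be restricted to $[q_0,0]$. The functions $\Lambda_m$ have the common Lipschitz constant $\log B$, so they converge to $\Lambda$ uniformly on this interval. Hence the supremum converges to a number not exceeding $I_-(z)\le I_-(x)$. This proves \eqref{eq:lower}.

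The function $I_-$ is convex and nonincreasing, and it vanishes on $[\log B,\infty)$. It is thus continuous, as a $[0,\infty]$-valued function, except possibly at the left endpoint of $\{I_-<\infty\}$. At each continuity point, \eqref{eq:lower} matches the bound from Markov's inequality.
\end{proof}

\section{Skeletons and the comparison with horseshoes}\label{sec:skeleton}

This section shows that horseshoes account for $N_n$ on the large deviation scale. We record some elementary facts, prove a deterministic counting inequality, and then estimate its error factor.

\subsection{Layer maps}

Say that $f$ \emph{covers $J'$ from $J$ with multiplicity $k$} if every point of $\inte J'$ has at least $k$ preimages in $\inte J$. Multiplicities multiply under composition.

\begin{lemma}\label{lem:basic}
Let $f$ and $g$ be nonflat layers.
\begin{enumerate}
\item[(i)] The map $f$ covers $J$ from $J$ with multiplicity $H(f;J)$. If $f(J)\supseteq J'$, then it covers $J'$ from $J$ with multiplicity one.
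\item[(ii)] If $f$ covers some interval with multiplicity $k$, then $A(g\circ f)\ge k$.
\item[(iii)] $H(g\circ f;J)\ge H(g;J)H(f;J)$.
\item[(iv)] $A(f)\le A(g)A(g\circ f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the definition and the intermediate value theorem. In (ii), the map $g\circ f$ takes some value at least $k$ times, and it is injective on each closed affine piece. For (iii), pull back the intervals counted by $H(g;J)$ through each branch counted by $H(f;J)$.

For (iv), let $Z$ be an affine piece of $g\circ f$. Then $f$ is injective, hence monotone, on $Z$. The preimages of the pieces of $g$ therefore cut $Z$ into at most $A(g)$ intervals. On each of them, $f$ equals $g\circ f$ followed by the inverse of an affine branch of $g$, so $f$ is affine there.
\end{proof}

Passing to convergent subsequences of endpoints shows that $A(\cdot\,;J)$ is lower and $H(\cdot\,;J)$ is upper semicontinuous in the uniform metric. Since composition is continuous, all counts below are measurable.

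\subsection{The counting inequality}

Let $\mathcal P_M$ be the set of \emph{cells} $[(i-1)/M,i/M]$, $1\le i\le M$. Given nonflat layers $g_1,\dots,g_k$, put
\[
G_{s,t}:=g_t\circ\dots\circ g_{s+1},\qquad D_j:=\max_{P\in\mathcal P_M}A(g_j;P).
\]
A \emph{skeleton} $\tau$ consists of distinct cells $J_1,\dots,J_r$ and integers
\[
0=s_1\le t_1<s_2\le t_2<\dots<s_r\le t_r<k.
\]
Since $r\le M$, there are at most $M(Mk^2)^M$ skeletons. The \emph{score} of $\tau$ is
\[
\Gamma_\tau:=\prod_{i=1}^rH(G_{s_i,t_i};J_i)\ \prod_{i=1}^{r-1}\mathbf 1\bigl\{G_{t_i,s_{i+1}}(J_i)\supseteq J_{i+1}\bigr\}.
\]
We call the inclusions in the second product the \emph{bridges} of $\tau$.

\begin{lemma}[Counting by skeletons]\label{lem:count}
We have
\[
\max_\tau\Gamma_\tau\le A(G_{0,k})\le\Bigl(\prod_{j=1}^k2D_j\Bigr)\sum_\tau\Gamma_\tau.
\]
\end{lemma}

\begin{proof}
The map $G_{0,t_r}$ covers $J_r$ from $J_1$ with multiplicity $\Gamma_\tau$, so the first inequality follows from Lemma~\ref{lem:basic}(ii). We prove the second.

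\emph{Itineraries.} For $0\le j<k$, cut every cell into the maximal affine pieces of $g_{j+1}$, and call their interiors \emph{$j$-pieces}. For a sequence $(Q_0,\dots,Q_{k-1})$ in which $Q_j$ is a $j$-piece, let
\[
Z_j:=\{x\in(0,1):G_{0,i}(x)\in Q_i\text{ for all }i<j\}.
\]
The sequence is an \emph{itinerary} if $Z_k\ne\emptyset$. By induction, each $Z_j$ is then an open interval, which $G_{0,j}$ maps affinely onto an open interval $Y_j$, and
\[
Y_0=(0,1),\qquad Y_{j+1}=g_{j+1}(Y_j\cap Q_j).
\]
In particular, $Y_j$ depends only on $Q_0,\dots,Q_{j-1}$. As the layers are nonflat, the sets $Z_k$ cover all but finitely many points of $[0,1]$. Hence $A(G_{0,k})$ is at most the number of itineraries.

\emph{The skeleton of an itinerary.} Let $P_j$ be the cell containing $Q_j$. Call a time $j<k$ \emph{full} if $\inte P_j\subseteq Y_j$. Time $0$ is full. If $j$ is not full, then $\inte P_j$ meets both $Y_j$ and its complement, so it contains an endpoint of $Y_j$.

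Put $s_1:=0$. Given a full time $s_i$, let $J_i:=P_{s_i}$, and let $t_i$ be the last full time $j$ with $P_j=J_i$. Let $s_{i+1}$ be the first full time after $t_i$. If there is none, stop, and put $r:=i$ and $s_{r+1}:=k$. The cells $J_i$ are distinct, so this defines a skeleton. Its bridges hold, because for $i<r$ the compact set $G_{t_i,s_{i+1}}(J_i)$ contains $Y_{s_{i+1}}\supseteq\inte J_{i+1}$.

\emph{Itineraries with a given skeleton.} We choose the entries in chronological order. If $s_i<t_i$, the segment $(Q_j)_{s_i\le j<t_i}$ determines the open interval
\[
W:=\{y:G_{s_i,j}(y)\in Q_j\text{ for }s_i\le j<t_i\}\subseteq J_i,
\]
on which $G_{s_i,t_i}$ is affine. Since $s_i$ is full, $Q_{s_i}\subseteq Y_{s_i}$, and so $G_{s_i,t_i}(W)=Y_{t_i}$. Since $t_i$ is full, this image contains $\inte J_i$. Thus $\overline W$ contains an interval mapped affinely onto $J_i$. Different segments give disjoint sets $W$, so there are at most $H(G_{s_i,t_i};J_i)$ possible segments. This also holds if $s_i=t_i$, when both numbers equal one.

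At time $j=t_i$ the cell $P_j$ is prescribed. A time $j$ with $t_i<j<s_{i+1}$ is not full, so the earlier entries leave at most two possibilities for $P_j$. In either case there are at most $2D_{j+1}$ choices for $Q_j$. Therefore at most $\Gamma_\tau\prod_{j=1}^k2D_j$ itineraries have skeleton $\tau$.
\end{proof}

\subsection{Exactness on the large deviation scale}

Given a block length $m$, we apply Lemma~\ref{lem:count} with
\[
k:=\lceil n/m\rceil,\qquad g_j:=F_{(j-1)m,\,\min\{jm,n\}}.
\]
Then $G_{0,k}=F_n$, and the scores involve only complete blocks, because $t_r<k$. For fixed $m$ and $M$, the number of skeletons is polynomial in $n$. This allows us to choose the grid after the block length, and as fine as we like.

\begin{proposition}[Asymptotic exactness]\label{prop:exact}
For all $\eta,\zeta>0$ there are $m$ and $M$ such that, for all large $n$,
\[
\Pp\bigl(N_n>e^{\eta n}\max_\tau\Gamma_\tau\bigr)\le e^{-\zeta n}.
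\]
\end{proposition}

\begin{proof}
Choose $m\ge4\eta^{-1}\log5$ and put $p:=4\zeta/\eta$. The variable $D:=\max_{P\in\mathcal P_M}A(F_m;P)$ is at most $B^m$. It is at most $2$ as soon as $1/M$ is smaller than all gaps between breakpoints of $F_m$. By bounded convergence, we can fix $M$ with $\E[(2D)^p]\le5^p$.

The variables $D_1,\dots,D_{k-1}$ are independent copies of $D$, and $k-1\le n/m$. Markov's inequality gives
\[
\Pp\Bigl(\prod_{j<k}2D_j>e^{\eta n/2}\Bigr)\le\bigl(5^{n/m}e^{-\eta n/2}\bigr)^p\le e^{-\zeta n}.
\]
For large $n$, the number of skeletons times $2D_k\le2B^m$ is at most $e^{\eta n/2}$. Now apply Lemma~\ref{lem:count}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:general} and Corollary~\ref{cor:slope} -- From chains to the full LDP}\label{sec:ldp}

We first determine the upper tail, and then pass from tails to short intervals.

\begin{proposition}[Upper tail]\label{prop:upper}
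For every $x\in\R$,
\[
\liminf_{n\to\infty}n^{-1}\log\Pp(X_n>x)\ge-\Psi(x),\qquad
\limsup_{n\to\infty}n^{-1}\log\Pp(X_n\ge x)\le-\Psi(x-).
\]
\end{proposition}

\begin{proof}
\emph{Lower bound.} Let $(\sigma,t)$ be admissible for $x$. If $\sigma$ is empty, then $x<0$ and $\Pp(X_n>x)=1$. Otherwise, let $(J_i,\ell_i,h_i)$, $1\le i\le r$, be its loops. For $i<r$, choose $b_i\ge0$ with $\pi_i:=\Pp(F_{b_i}(J_i)\supseteq J_{i+1})>0$. Put $b:=\sum_ib_i$ and, for large $n$, $k:=\lfloor(n-b)/t\rfloor$.

Divide the first $k\ell(\sigma)+b\le n$ layers into $k$ blocks of length $\ell_1$, a bridge block of length $b_1$, then $k$ blocks of length $\ell_2$, and so on. Require each block of the $i$th group to have horseshoe number at least $2^{h_i}$ on $J_i$. Require the $i$th bridge block to map $J_i$ over $J_{i+1}$. This event has probability $e^{-k\kappa(\sigma)}\prod_i\pi_i$. On it, Lemma~\ref{lem:basic}(i) and (ii) give $N_n\ge e^{k\rho(\sigma)}$, whatever the remaining layers are. As $k/n\to1/t$ and $\rho(\sigma)>tx$, this implies $X_n>x$ for large $n$. The lower limit is thus at least $-\kappa(\sigma)/t$.

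\emph{Upper bound.} Fix $y<x$ and $\zeta>0$, and apply Proposition~\ref{prop:exact} with $\eta:=(x-y)/2$. Outside an event of probability at most $e^{-\zeta n}$, the inequality $X_n\ge x$ forces $\Gamma_\tau\ge e^{(y+\eta)n}$ for some $\tau$. Then all bridges of $\tau$ hold, and all the numbers $H_i:=H(G_{s_i,t_i};J_i)$ are positive. For large $n$, the integers $h_i:=\lfloor\log_2H_i\rfloor$ satisfy
\begin{equation}\label{eq:h}
0\le h_i\le n\log_2B,\qquad\sum_ih_i\log2>yn,
\end{equation}
because rounding loses at most $M\log2$ in the sum.

Now fix a skeleton $\tau$ and deterministic integers $h_i$ satisfying \eqref{eq:h}. Let $E$ be the event that all bridges hold and $H_i\ge2^{h_i}$ for all $i$. If $\Pp(E)>0$, then $J_1\reach\dots\reach J_r$. Moreover, each $i$ with $h_i\ge1$ has $t_i>s_i$ and gives a loop $(J_i,(t_i-s_i)m,h_i)$. By transitivity, these loops form a chain $\sigma$, and $(\sigma,n)$ is admissible for $y$. The loops use disjoint sets of layers, so
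\[
\Pp(E)\le e^{-\kappa(\sigma)}\le e^{-n\Psi(y)}.
\]
There are polynomially many choices of $\tau$ and $(h_i)$. Hence the upper limit is at most $-\min\{\zeta,\Psi(y)\}$. Let $\zeta\to\infty$ and $y\uparrow x$.
\end{proof}

Without convexity, tail exponents do not by themselves give lower bounds for open intervals. The next lemma closes this gap.

\begin{lemma}[Sliding window]\label{lem:window}
For all $y\in\R$ and $n\ge1$,
\[
\Pp\bigl(y-2n^{-1}\log B<X_n\le y\bigr)\ge n^{-1}\,\Pp(X_n>y)\,\Pp(X_n\le y).
\]
\end{lemma}

\begin{proof}
Let $V_s:=n^{-1}\log A(F_{s,s+n})$. Each $V_s$ has the law of $X_n$, and $V_0$ is independent of $V_n$. Submultiplicativity and Lemma~\ref{lem:basic}(iv) give
\[
A(F_{s,s+n})\le B\,A(F_{s+1,s+n})\le B^2A(F_{s+1,s+n+1}).
\]
Thus $V_{s+1}\ge V_s-2n^{-1}\log B$. If $V_0>y\ge V_n$, then the first $s\in\{1,\dots,n\}$ with $V_s\le y$ satisfies $V_s>y-2n^{-1}\log B$. A union bound over $s$ completes the proof.
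\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The function $I_-$ is nonincreasing and lower semicontinuous, hence right-continuous. The function $x\mapsto\Psi(x-)$ is nondecreasing and left-continuous, hence lower semicontinuous. So $I$ is lower semicontinuous, and \eqref{eq:chernoff} and Proposition~\ref{prop:upper} yield
\[
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}n^{-1}\log\Pp(|X_n-x|<\delta)\le-I(x).
\]
Since $X_n\in[0,\log B]$, a finite covering gives the upper bound for closed sets.

For open sets, it suffices to show that, for all $x$ and all $\delta>0$,
\begin{equation}\label{eq:local}
\liminf_{n\to\infty}n^{-1}\log\Pp(|X_n-x|<\delta)\ge-I(x).
\end{equation}
If $x=\lambda$, the probability tends to one. If $x>\lambda$, choose $y\in(x-\delta,x)$ with $y>\lambda$. Then $\Pp(X_n\le y)\to1$, so Lemma~\ref{lem:window} and Proposition~\ref{prop:upper} bound the left side of \eqref{eq:local} from below by $-\Psi(y)\ge-\Psi(x-)$. If $x<\lambda$, choose $y\in(x,x+\delta)$ with $y<\lambda$. Then $\Pp(X_n>y)\to1$, so Lemma~\ref{lem:window} and \eqref{eq:lower} give the lower bound $-I_-(x)$. This proves the LDP.

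As the $X_n$ are uniformly bounded, Varadhan's lemma \cite[Theorem~4.3.1]{DZ} now gives
\begin{equation}\label{eq:varadhan}
\Lambda(q)=\sup_x\{qx-I(x)\}\qquad(q\in\R).
\end{equation}
Let $q>0$, and let $\Theta\ge0$ be the right side of \eqref{eq:sup}. Each loop satisfies $2^{qh}p\le\E[H(F_\ell;J)^q]\le e^{\ell\Theta}$. Hence a pair $(\sigma,t)$ that is admissible for $y$ satisfies $qty-\kappa(\sigma)\le q\rho(\sigma)-\kappa(\sigma)\le t\Theta$. It follows that $qy-\Psi(y)\le\Theta$ for all $y$. Letting $y\uparrow x$ and using \eqref{eq:varadhan}, we obtain $\Lambda(q)\le\Theta$. Conversely, $N_{k\ell}\ge1$, and $N_{k\ell}\ge\prod_{i=1}^kH(F_{(i-1)\ell,i\ell};J)$ by Lemma~\ref{lem:basic}. Taking $q$th moments gives $\Lambda(q)\ge\Theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slope}]
The total variation of $F_n$ is $S_1\cdots S_n$, and each affine piece contributes at most one. Thus $S_1\cdots S_n\le N_n$, and in particular $S_1\le B$. An interval that $F_{s,t}$ maps affinely onto $J$ has length $|J|/(S_{s+1}\cdots S_t)$, so $H(F_{s,t};J)\le S_{s+1}\cdots S_t$. Since all $S_i\ge1$, every score is at most $S_1\cdots S_n$. By Proposition~\ref{prop:exact}, for every $\eta>0$,
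\[
n^{-1}\log\Pp\Bigl(\Bigl|X_n-n^{-1}\sum_{i\le n}\log S_i\Bigr|>\eta\Bigr)\to-\infty.
\]
Two sequences related in this way satisfy the same LDP \cite[Theorem~4.2.13]{DZ}. By Cram\'er's theorem and uniqueness of the rate function, $I$ is the Legendre transform of $q\mapsto\log\E[S_1^q]$. The formula for $\Lambda$ follows from \eqref{eq:varadhan}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} -- Convexity for expanding folds}\label{sec:convex}

Throughout this section, $f_1$ is almost surely an expanding fold. To prove that $\Psi$ is convex, we need to merge two chains into one. For this it is enough to connect any two loops in one of the two directions. Call $J$ \emph{productive} if it is the interval of some loop.

\begin{proposition}[Comparability of horseshoes]\label{prop:order}
If $J$ and $J'$ are productive, then $J\reach J'$ or $J'\reach J$.
\end{proposition}

\begin{proof}
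Let $\mathcal S$ be the set of expanding folds in the support of $\mu$. The space of layers is separable, so $f_1\in\mathcal S$ almost surely. A \emph{word} is a finite sequence $w=(w_1,\dots,w_n)$ in $\mathcal S$. We write $F_w:=w_n\circ\dots\circ w_1$ and $w|t:=(w_1,\dots,w_t)$. Every event of positive probability for $(f_1,\dots,f_n)$ contains a word, and every neighborhood of a word has positive probability.

If $J$ is productive, then Lemma~\ref{lem:basic}(iii) gives $\Pp(H(F_n;J)\ge4)>0$ for some $n$. Among four subintervals of $J$ with disjoint interiors, at least two lie in $\inte J$.

\emph{Step 1: if $J$ is productive and $F_w(J'')\supseteq J$ for some word $w$, then $J''\reach J$.}
By the last paragraph, with positive probability $F_n$ maps a compact subinterval of $\inte J$ onto $J$. Exhausting $\inte J$ by countably many compact intervals, we find a deterministic $J_0\subset\inte J$ with $J_0\reach J$. Every continuous map close enough to $F_w$ maps $J''$ over $J_0$. Hence $J''\reach J_0\reach J$.

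It therefore suffices to find one word that maps $J$ over $J'$ or $J'$ over $J$. Let
\[
O:=\bigcup_w\inte F_w(J),
\]
where the union runs over all words, including the empty one, and interiors are taken in $\R$. This is a nonempty open subset of $(0,1)$. Let $V$ be a component of $O$ of maximal length.

\emph{Step 2: $V$ contains $c(f)$ for every $f\in\mathcal S$.}
Otherwise $f$ is strictly monotone on $V$, and $f(V)$ is an open interval longer than $V$. Each point of $V$ has an open neighborhood inside $V\cap F_w(J)$ for some $w$. The image of this neighborhood is open and lies in $f(F_w(J))$. Thus $f(V)\subseteq O$, contradicting the choice of $V$.

\emph{Step 3: some word maps $\overline V$ over $J$.}
Choose a word $v$ with $H(F_v;J)\ge2$. Since $F_v$ is not monotone on $J$, there is an $s$ with $c(v_{s+1})\in\inte F_{v|s}(J)$. This open interval lies in $O$ and meets $V$ by Step~2, so it lies in $V$. The word $(v_{s+1},v_{s+2},\dots)$ therefore maps $\overline V$ over $F_v(J)\supseteq J$.

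\emph{Step 4: the dichotomy.}
Choose a word $u$, of length $n$ say, with $H(F_u;J')\ge4$. There are intervals $W_1,W_2\subset\inte J'$ with disjoint interiors that $F_u$ maps affinely onto $J'$. The inverse branch $J'\to W_i$ is a contraction. Its fixed point $z_i$ lies in $\inte W_i$, because $F_u$ sends the endpoints of $W_i$ to those of $J'$. Hence $z_1\ne z_2$, and every neighborhood of $z_i$ is mapped over $J'$ by some positive power of $F_u$. Put $z_i^t:=F_{u|t}(z_i)$ for $0\le t<n$.

Suppose first that some $z_i^t$ belongs to $O$. By continuity, there are a word $w$ and a neighborhood $U$ of $z_i$ with $F_w(J)\supseteq F_{u|t}(U)$. Then $w$, followed by $(u_{t+1},\dots,u_n)$ and enough copies of $u$, maps $J$ over $J'$.

Suppose now that no $z_i^t$ belongs to $O$. The map $F_u$ fixes $z_1$ and $z_2$, and all its slopes have modulus greater than one. It is therefore not monotone between $z_1$ and $z_2$. Let $t<n$ be maximal such that $F_{u|t}$ is monotone between them. Then $c(u_{t+1})$ lies strictly between $z_1^t$ and $z_2^t$. The interval $V$ contains $c(u_{t+1})$ but neither $z_1^t$ nor $z_2^t$, so it lies between these two points. Hence $F_{u|t}(J')\supseteq\overline V$, and by Step~3 some word maps $J'$ over $J$.
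\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:order} and transitivity, any finite list of loops can be sorted into a chain. Let $(\sigma,t)$ be admissible for $x$, let $(\sigma',t')$ be admissible for $x'$, and let $\theta\in(0,1)$. For integers $k,k'\ge1$, sort $kt'$ copies of each loop of $\sigma$ and $k't$ copies of each loop of $\sigma'$ into a chain $\sigma''$. Put $t'':=(k+k')tt'$ and $\theta':=k/(k+k')$. Then $\ell(\sigma'')\le t''$ and
\[
\frac{\rho(\sigma'')}{t''}=\theta'\frac{\rho(\sigma)}t+(1-\theta')\frac{\rho(\sigma')}{t'},\qquad
\frac{\kappa(\sigma'')}{t''}=\theta'\frac{\kappa(\sigma)}t+(1-\theta')\frac{\kappa(\sigma')}{t'}.
\]
If $\theta'$ is close to $\theta$, then $(\sigma'',t'')$ is admissible for $\theta x+(1-\theta)x'$. Letting $\theta'\to\theta$ and taking infima shows that $\Psi$ is convex. Then $\Psi(x-)=\sup_{\delta>0}\Psi(x-\delta)$ is convex in $x$, and so is the rate function $I$ of Theorem~\ref{thm:general}. A proper lower semicontinuous convex function equals its double Legendre transform, so \eqref{eq:varadhan} gives $I=\Lambda^*$.

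It remains to read off the tails. Since $X_n\to\lambda$, we have $\Lambda^*(\lambda)=0$, and hence $\Lambda(q)\ge q\lambda$ for all $q$. Thus $I_+=0$ on $(-\infty,\lambda]$ and $I_+=\Lambda^*$ on $[\lambda,\infty)$. As $I_+$ is nondecreasing,
\[
\inf_{[x,\infty)}\Lambda^*=I_+(x),\qquad\inf_{(x,\infty)}\Lambda^*=I_+(x+).
\]
By convexity these values agree for $x\ne x_+$, and the LDP gives the first limit. The second follows in the same way.
\end{proof}

\section{Proof of Theorem~\ref{thm:examples} -- Counterexamples}\label{sec:examples}

Let $Z_\nu:[0,1]\to[0,1]$ be the sawtooth with $Z_\nu(0)=0$ and $\nu$ full branches of slope $\pm\nu$. Then $Z_\nu\circ Z_{\nu'}=Z_{\nu\nu'}$.

\begin{proof}[Proof of Theorem~\ref{thm:examples}(a)]
For odd $\nu$ and $\nu'$, let $f_{\nu,\nu'}$ act as a rescaled copy of $Z_\nu$ on $[0,\frac12]$ and of $Z_{\nu'}$ on $[\frac12,1]$. Choose $f_{3,1}$ with probability $9/10$ and $f_{1,9}$ with probability $1/10$. If $k$ of the first $n$ layers equal $f_{1,9}$, then $N_n$ lies between $\max\{3^{n-k},9^k\}$ and twice this number.

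Let $x>\log3$. For large $n$, the event $X_n\ge x$ forces $k\ge n/2$, which has probability at most $2^n(9/100)^{n/2}=(3/5)^n$. On the other hand, \eqref{eq:chernoff} and the events $k=0$ and $k=n$ show that $I_+(\log3)\le\log(10/9)$ and $I_+(\log9)\le\log10$. By convexity, $I_+(x)<\log(5/3)$ for all $x$ slightly larger than $\log3$. For these $x$, the first bound in \eqref{eq:chernoff} is strict. If $I$ were convex, the proof of Theorem~\ref{thm:main} would give equality for all but one $x$.
\end{proof}

The other two examples share a mechanism. A first phase contracts an interval, and a second phase can be entered only through a bridge that undoes this contraction. Such bridges exist only at widely separated scales.

Let $m_k:=4^{k^2}$ and $n_k:=\sqrt{m_km_{k+1}}$ for $k\ge1$, so that $m_k=o(n_k)$ and $n_k=o(m_{k+1})$. We use maps $\alpha$, $\gamma$ and $\beta_1,\beta_2,\dots$, where $\beta_k$ has probability $2^{-m_k}$. One of $\alpha$ and $\gamma$ has probability $2^{-8}$. The other has the remaining probability, which exceeds $\frac12$. Writing words in the order of application, we call
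\[
\alpha^i,\qquad\gamma^j,\qquad\alpha^i\beta_k\gamma^j\ \text{ with }i\le m_k\qquad(i,j\ge0)
\]
the \emph{active} words. Let $E_k$ be the event that some $\beta_l$ with $l>k$ occurs among the first $n_k$ maps. Then $\Pp(E_k)\le2n_k2^{-m_{k+1}}$, which is superexponentially small in $n_k$.

An LDP with rate function $I$ implies that $n^{-1}\log\Pp(X_n\ge x)$ converges wherever the monotone function $x\mapsto\inf_{[x,\infty)}I$ is continuous. It therefore suffices to disprove convergence for all $x$ in an interval.

\begin{proof}[Proof of Theorem~\ref{thm:examples}(b)]
After an affine change of coordinates, we may work on $[-1,1]$. With $y_\pm:=\max\{\pm y,0\}$, let
\[
\alpha(y):=y_+/2,\qquad\beta_k(y):=-\min\{1,(2^{m_k+1}y-1)_+\},\qquad\gamma(y):=-Z_2(y_-),
\]
and give $\gamma$ probability $2^{-8}$. For $i\ge1$, the range of $\alpha^i$ is $[0,2^{-i}]$. The map $\gamma$ vanishes there, and so does $\beta_k$ if $i>m_k$. The range of $\beta_k$ and of $\gamma$ is $[-1,0]$, where $\alpha$ and all $\beta_l$ vanish. Hence only active words give nonconstant compositions. The word $\alpha^n$ gives two pieces. If $i\le m_k$, then $\alpha^i\beta_k$ has range $[-1,0]$, so $\alpha^i\beta_k\gamma^j$ gives at least $2^j$ pieces.

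Let $0<x<\frac12\log2$ and let $k$ be large. For $n=2m_k$, the word $\alpha^{m_k}\beta_k\gamma^{m_k-1}$ shows that $\Pp(X_n\ge x)\ge2^{-10m_k}=2^{-5n}$. For $n=n_k$ and outside $E_k$, the event $X_n\ge x$ forces the last $n-m_k-1$ layers to equal $\gamma$. Thus $\Pp(X_n\ge x)\le2^{-8n+o(n)}$ along this subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(c)]
Let $K:=[0,1]\times[-3,3]$ and $M:=12^{20}$. Each map has the form
\[
(u,y)\longmapsto\bigl(\med\{u-\chi(y),\,Z_\nu(u),\,u+\chi(y)\},\ \psi(y)\bigr),
\]
where $\med$ is the median and $\psi$ interpolates linearly between the nodes below.
\[
\begin{array}{c|c|c|l}
&\nu&\chi(y)&\text{nodes of }\psi\\ \hline
\alpha&M^2&(y-1)_+&(-3,-1),\ (0,0),\ (2,2),\ (3,5/2)\\
\beta_k&1&0&(-3,1),\ (0,0),\ (2+2^{-m_k-1},-1),\\
&&&(2+2^{-m_k},-2),\ (3,-3)\\
\gamma&M&(-y-1)_+&(-3,-3),\ (0,0),\ (3,1)
\end{array}
\]
Give $\alpha$ probability $2^{-8}$. The median lies between $u$ and $Z_\nu(u)$, so these are self-maps of $K$. Their linear parts are triangular with nonzero diagonal entries. We can cut $K$ into at most $4\nu$ rectangles on which $Z_\nu$, $\chi$ and $\psi$ are affine, and each rectangle into at most three convex polygons according to the value of the median. Each map therefore has cover count at most $12\nu$.

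All the maps send $K_0:=[0,1]\times[-1,1]$ into itself. There they act as $(u,y)\mapsto(u,\psi(y))$, with $\psi$ linear on either side of $0$. Any composition thus has at most two pieces on $K_0$.

After $\alpha^i$ with $i\ge1$, the second coordinate lies in $[-1,2+2^{-i}]$. The next map sends it into $[-1,1]$ if that map is $\gamma$, or $\beta_k$ with $i>m_k$. After $\beta_k$ or $\gamma$, the second coordinate lies in $[-3,1]$, which $\alpha$ and all $\beta_l$ send into $[-1,1]$. So the whole image enters $K_0$ as soon as the word ceases to be active. If the longest active prefix of the first $n$ maps contains $i$ letters $\alpha$ and $j$ letters $\gamma$, submultiplicativity gives
\begin{equation}\label{eq:trap}
L_n\le R_n\le2\cdot12^nM^{2i+j+2}\le M^{2i+j+3+n/20}.
\end{equation}

Let $\theta\in[1.1,1.2]$ and let $k$ be large. For $n=4m_k$, apply the word $\alpha^{m_k}\beta_k\gamma^{3m_k-1}$ to the segment $y=3$. The second coordinate decreases to $2+2^{-m_k}$, moves to $-2$, and stays there. Hence $\chi\ge1$ whenever $\alpha$ or $\gamma$ is applied, and the first coordinate of the composition is a sawtooth with $M^{5m_k-1}\ge M^{\theta n}$ branches. Therefore
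\[
\Pp(L_n\ge M^{\theta n})\ge2^{-8m_k-m_k-3m_k}=2^{-3n}.
\]

For $n=n_k$, suppose that $R_n\ge M^{\theta n}$ and that $E_k$ fails. If the longest active prefix were not a power of $\alpha$, we would have $i\le m_k$ and $2i+j\le n+m_k$, contradicting \eqref{eq:trap}. So the prefix is $\alpha^i$, and \eqref{eq:trap} gives $i\ge n/2$. Thus
\[
\Pp(R_n\ge M^{\theta n})\le2^{-4n}+\Pp(E_k).
\]
Since $L_n\le R_n$, the upper tail of neither observable has an exponential rate at $x=\theta\log M$.
\end{proof}

\end{document}
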